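# A Direct Proof of Asymptotic Nash Equilibrium for Mean Field Pricing in the Linearized Age of Information Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sensing zones can keep their information fresh by paying passing users to sample it. For the linearized age dynamics, Wang and Duan proposed a decentralized mean field pricing, and their main result is that it forms an almost sure asymptotic Nash equilibrium. We give a simpler proof, based on one telescoping sum and one completed square. Among $N$ zones with fixed linearization parameters, zone $i$ gains at most $(\varepsilon_N+C_i/N)^2$ by deviating, where $\varepsilon_N$ is the error of the mean field term and $C_i$ is explicit. The equilibrium follows when the empirical distribution of the zones converges, the mean field term is consistent with its limit, and the boundedness and continuity used in the original proof hold. For self-consistent estimators with ages in their natural range, convergence of the mean initial age replaces these last two conditions. Finally, we show that the originally printed bound, $\varepsilon_N$ alone, can fail for arbitrarily large $N$, so a term of order $N^{-2}$ is needed.

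**Index Terms:** Age of information, dynamic pricing, mean field game, asymptotic Nash equilibrium.

## 1 Introduction

A live traffic service is useful only while its data are recent, and the age of information (AoI) measures how stale they have become. In the model of Wang and Duan [1], each zone of a city posts prices that invite mobile users to take new samples. A zone weighs these payments against a mixture of its own age and the average age of all zones. To avoid communication, it sets its prices against a precomputed forecast of that average, called the mean field term.

The main result of [1], its Proposition 5.4, says that no zone gains much by abandoning this pricing when there are many zones. The proof goes through an auxiliary control problem in which the forecast replaces the true average. It solves that problem by dynamic programming, and then compares the auxiliary and true costs twice, once at the proposed price and once at a deviating price.

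However, this detour is unnecessary. If we expand the true cost around the proposed price, the pricing formula itself makes the leading linear term telescope to zero. The rest of the linear term is absorbed by the quadratic term. This observation gives the following results, all for the linearized dynamics on which the proof in [1] rests.

- *Direct bound for finitely many zones:* For any forecast and any fixed estimators, zone $i$ gains at most $(\varepsilon_N+C_i/N)^2$ by deviating. The proof needs no value function, no auxiliary problem and no bound on the deviating price.
- *Equilibrium in the large population limit:* For a convergent population and a consistent forecast, the theorem follows at once under the boundedness and continuity used in [1]. As a supplement, we show that neither has to be assumed for self-consistent estimators with ages in their natural range, provided the mean initial age converges to that of the limit.
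- *Correct error term:* The inequality printed in [1] bounds the gain by $\varepsilon_N$ alone. It is false in general, and our counterexample has $\varepsilon_N=0$ and a gain of order $N^{-2}$. In the bounded continuous case, we recover it almost surely for all large $N$ if the zones are sampled independently and the initial age has a bounded density.

Section 2 fixes the model. Sections 3 and 4.1 contain the proof of the theorem. Section 4.2 gives the supplement, Section 5 examines the error term, and Section 6 concludes.

### 1.1 Related Work

The two-comparison argument of [1] follows the method of Huang, Caines and Malhamé [2], and almost sure asymptotic Nash equilibria appear in Li and Zhang [3]. The same argument remains in use for linear-quadratic games (e.g., [4]). The shortest version we know is [5, Prop. 2], which gives a gain of $O(1/N)$ in aggregative games. It assumes uniformly bounded strategies that are already known to be optimal against the exact finite-population average. In our setting it would still need a proof of that optimality, a bound on the relevant deviations and an estimate for the forecast error.

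Sharper bounds for stochastic linear-quadratic games are due to Huang and Yang [6] and Liu [7]. The closest to ours in form is [7, Cor. 4.2], which bounds the gain by a constant times the sum of $1/N$ and the squared mean field error. Quadratic dependence on that error is therefore not new. Both papers treat continuous-time models with noise, and both solve the deviator's high-dimensional best response problem.

Our tools are classical. The telescoping sum is the costate identity of optimal control [8], and Section 4.2 uses a discrete maximum principle. The simplification comes from reading this identity off the pricing formula and applying it directly to the $N$-zone cost. No result of [1] is used in our proofs.

## 2 System Model and Problem Formulation

Fix time slots $t=0,\dots,T$ with $T\ge1$, a discount factor $\rho\in(0,1)$, a maximum sampling cost $b>0$ and a mean transmission delay $A_0\in[0,1)$. For sequences indexed by these slots, write
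$$\langle f,f'\rangle=\sum_{t=0}^T\rho^tf(t)f'(t),\qquad \|f\|^2=\langle f,f\rangle .$$

Zone $i$ has a *type* $\theta_i=(\alpha_i,a_i,w_i)\in[0,1]\times[0,\infty)\times[0,1]$, consisting of its user arrival rate, initial age and weight. It also has an *estimator* $\delta_i\in\mathbb R$. Put
$$c_i=\alpha_i/b,\qquad d_i=\delta_i+1,\qquad k_i=c_id_i^2 .$$
Under a price sequence $p_i$, its expected age $x_i(t)$, written $E[A_i(t)]$ in [1], follows the linearized dynamics
$$x_i(0)=a_i,\qquad x_i(t+1)=x_i(t)+1-c_id_i\,p_i(t). \tag{1}$$
Its cost in a population of $N$ zones is
$$\bar U_i(p_i,p_{-i})=c_i\|p_i\|^2+\Big\|w_ix_i+(1-w_i)\frac1N\sum_{j=1}^Nx_j\Big\|^2. \tag{2}$$

We now recall the pricing of [1], omitting the zone index. Given a *mean field term* $\phi\in\mathbb R^{T+1}$, start from $Q_{T+1}=M_{T+1}=0$ and define, for $t=T,\dots,0$,
$$Q_t=w^2+\frac{\rho Q_{t+1}}{1+\rho kQ_{t+1}},\qquad M_t=2w(1-w)\phi(t)+\frac{\rho(M_{t+1}+2Q_{t+1})}{1+\rho kQ_{t+1}}. \tag{3}$$
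The price $p^*$ and its age trajectory $x^*$ are determined by (1) and
$$p^*(t)=d\,g(t),\qquad g(t)=\rho\,\frac{Q_{t+1}(x^*(t)+1)+M_{t+1}/2}{1+\rho kQ_{t+1}}. \tag{4}$$
In particular $g(T)=0$. All denominators are at least $1$, so for fixed $\phi$ the trajectory $x^*$ is a continuous function of $(\theta,\delta)$.

In [1], the estimator is chosen to be *self-consistent*, meaning that
$$\delta=\frac{1-\rho}{1-\rho^T}\sum_{t=0}^{T-1}\rho^t\big(x^*(t)-A_0\big). \tag{5}$$
Our finite-population bound does not need this choice. The error of the mean field term is
$$e=\frac1N\sum_{j=1}^Nx_j^*-\phi,\qquad \varepsilon_N=\|e\|. \tag{6}$$

As in the proof of [1, Prop. 5.4], the estimators stay fixed when a zone deviates, and (4) is not clipped to $[0,b]$. We make no claim about the nonlinear dynamics that (1) approximates. A deviation may be any real price sequence. This covers prices restricted to $[0,b]$, and it covers feedback rules because (1) is deterministic.

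## 3 Analysis of Decentralized Pricing for Finitely Many Zones

In this section $\phi$ and the estimators are arbitrary. Fix a zone, omit its index, and put $y=wx^*+(1-w)\phi$. If the zone changes its price to $p^*+v$, its age becomes $x^*+h$, where
$$h(0)=0,\qquad h(t+1)=h(t)-cd\,v(t). \tag{7}$$
The prices and ages of the other zones do not change.

**Lemma 3.1.** *For $1\le t\le T$,*
$$g(t-1)=\rho\big(wy(t)+g(t)\big). \tag{8}$$
*Consequently, $c\langle p^*,v\rangle+w\langle y,h\rangle=0$ for every $v$.*

**Proof:** Clear the denominator of $g(t-1)$ in (4) and substitute $x^*(t-1)+1=x^*(t)+kg(t-1)$. This gives $g(t-1)=\rho\big(Q_tx^*(t)+M_t/2\big)$. By (3), the bracket equals $wy(t)+g(t)$, which proves (8).

By (7), $cp^*(t)v(t)=g(t)\big(h(t)-h(t+1)\big)$. Since $h(0)=g(T)=0$,
$$c\langle p^*,v\rangle+w\langle y,h\rangle=\sum_{t=1}^T\rho^t\big(wy(t)+g(t)\big)h(t)-\sum_{t=0}^{T-1}\rho^tg(t)h(t+1).$$
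The two sums agree term by term by (8). ∎

This identity is all we need to know about the price.

**Proposition 3.1.** *Under the dynamics (1) and the pricing (4), for every $N$ and every $i\le N$,*
$$\bar U_i(p_i^*,p_{-i}^*)\le\inf_{p_i}\bar U_i(p_i,p_{-i}^*)+(1-w_i)^2\Big(\varepsilon_N+\frac{C_i}{N}\Big)^2, \tag{9}$$
*where $C_i=\|x_i^*\|+T\sqrt{k_i}\,\|\phi\|$.*

**Proof:** Let $\omega=w+(1-w)/N$ and $S=(c\|v\|^2+\omega^2\|h\|^2)^{1/2}$. The weighted age in (2) equals $y+(1-w)e$, and the deviation adds $\omega h$ to it. Expanding (2) and using Lemma 3.1,
$$\begin{aligned}\bar U_i(p^*+v,p^*_{-i})-\bar U_i(p^*,p^*_{-i})&=S^2+2c\langle p^*,v\rangle+2\omega\langle y+(1-w)e,h\rangle\\&=S^2+2(1-w)\langle \omega e+y/N,\,h\rangle .\end{aligned} \tag{10}$$

We have $w\|h\|\le\omega\|h\|\le S$. Also $\|h\|\le Tc|d|\,\|v\|\le T\sqrt k\,S$, because $h$ is $-cd$ times the sum of $T$ delayed copies of $v$, and a delay does not increase the norm. The Cauchy–Schwarz inequality now gives
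$$|\langle \omega e+y/N,h\rangle|\le\Big(\omega\varepsilon_N+\frac{w\|x^*\|+\|\phi\|}{N}\Big)\|h\|\le\Big(\varepsilon_N+\frac{C_i}N\Big)S .$$
With $R=(1-w)(\varepsilon_N+C_i/N)$, the difference (10) is therefore at least $S^2-2RS\ge-R^2$. ∎

The two terms in (9) have separate causes. The term $\varepsilon_N$ comes from an inaccurate forecast, and $C_i/N$ comes from the zone's own influence on the average. For $w_i=1$ the bound is zero, which also recovers the optimality of the unclipped single-zone price in [1, Prop. 3.1].

## 4 Mean Field Analysis in the Large Population Limit

Let the types $\theta_1,\theta_2,\dots$ lie in a Borel set $\Theta$, and let $\mu_N$ be the empirical distribution of the first $N$. Each zone computes its estimator from its own type, so $\delta_i=\delta(\theta_i)$. Write $x^\theta$ for the trajectory $x^*$ of type $\theta$. The large population setting of [1] is that, for a probability measure $\mu$ on $\Theta$,
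$$\mu_N\to\mu\ \text{ weakly},\qquad \phi(t)=\int_\Theta x^\theta(t)\,d\mu(\theta)\quad(0\le t\le T). \tag{11}$$
Like [1, Prop. 5.4], our theorem concerns a given mean field term satisfying (11).

Weak convergence means that $\int f\,d\mu_N\to\int f\,d\mu$ for every bounded continuous $f$ on $\Theta$. It follows from the convergence of the joint CDFs assumed in [1]; see [9]. We do not need the limiting CDF to be continuous, and the weights may differ between zones.

### 4.1 Almost Sure Asymptotic Nash Equilibrium

**Definition 4.1** ([1, Def. 5.1]). The prices $\{p_i^*\}$ form an *almost sure asymptotic Nash equilibrium* if there are nonnegative $\eta_N\to0$ such that, for all $N$ and all $i\le N$,
$$\bar U_i(p_i^*,p^*_{-i})\le\inf_{p_i}\bar U_i(p_i,p^*_{-i})+\eta_N .$$

The limit argument in [1, Prop. 5.3] treats the ages as bounded and continuous in the type, without discussing how $\delta$ varies. Condition (A) below makes this explicit. Condition (B) is an alternative that assumes neither property. It uses the range of ages in which [1, Prop. 5.2] places its fixed points.

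- **(A)** The initial age and $\delta$ are bounded on $\Theta$, and $\delta$ is continuous.
- **(B)** For every $\theta\in\Theta$, the estimator satisfies (5), and $0\le x^\theta(t)\le a+t$ for all $t$. Moreover, $\frac1N\sum_{i\le N}a_i\to\int a\,d\mu$.

The last requirement in (B) is automatic for bounded initial ages. It is also necessary for $\varepsilon_N\to0$, since it says that $e(0)\to0$.

**Proposition 4.1 (main theorem).** *Assume the dynamics (1), the setting (11), and either (A) or (B). Then $\varepsilon_N\to0$, and the pricing (4) forms an almost sure asymptotic Nash equilibrium with*
$$\eta_N=\Big(\varepsilon_N+\frac1N\max_{i\le N}C_i\Big)^2 .$$
*Under (A), $\eta_N\le2\varepsilon_N^2+O(N^{-2})$.*

**Proof under (A):** The trajectory is continuous in $(\theta,\delta)$, and these pairs stay in a compact set. Hence $x^\theta(t)$ is bounded and continuous on $\Theta$, and $\sup_iC_i<\infty$. By (11),
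$$e(t)=\int x^\theta(t)\,d\mu_N-\int x^\theta(t)\,d\mu\to0$$
for each $t$. Thus $\varepsilon_N\to0$, and (9) completes the proof. ∎

The argument is deterministic. For random types, the conclusion holds almost surely whenever the hypotheses do. For independent draws from $\mu$, the convergence of $\mu_N$ and of the mean initial age holds almost surely by the strong law of large numbers.

### 4.2 Extension to Self-Consistent Estimators

To treat (B), we first show that (5) leaves no freedom in choosing the estimator.

**Lemma 4.1.** *Fix a type and a mean field term $\phi\ge0$. At most one $\delta$ satisfies (5) with $x^*\ge0$.*

**Proof:** Suppose that $\delta<\delta'$ both do, with trajectories $x$ and $x'$. Mark all quantities belonging to $\delta'$ with a prime. By (5), $\delta\ge-A_0>-1$, so $k\le k'$. Also by (5), $x'-x$ has a positive maximum. Let $t\ge1$ be the first slot at which it is attained.

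Put $u=kg$, so that $x(s+1)=x(s)+1-u(s)$. The choice of $t$ gives $u'(t-1)<u(t-1)$ and $u'(t)\ge u(t)$, where both sides of the latter vanish if $t=T$. By (8),
$$\rho wk'y'(t)=u'(t-1)-\rho u'(t)<u(t-1)-\rho u(t)=\rho wk\,y(t).$$
This is impossible, because $k'\ge k\ge0$ and $y'(t)\ge y(t)\ge0$. ∎

**Proof of Proposition 4.1 under (B):** We have $\phi\ge0$ by (11), and $-1<\delta(\theta)\le a+T$ by (5). If $\theta_n\to\theta$ in $\Theta$, every limit point of the bounded sequence $\delta(\theta_n)$ satisfies (5) at $\theta$ with nonnegative ages. By Lemma 4.1 it equals $\delta(\theta)$. Hence $\delta(\theta)$ and $x^\theta$ are continuous.

Any continuous $f\ge0$ satisfies $\liminf_N\int f\,d\mu_N\ge\int f\,d\mu$, as one sees by applying (11) to $\min(f,K)$ and letting $K\to\infty$. Apply this to $x^\theta(t)$ and to $a+t-x^\theta(t)$. The integrals of their sum converge to $\int(a+t)\,d\mu=\phi(0)+t$. Therefore $\int x^\theta(t)\,d\mu_N\to\phi(t)$, and $\varepsilon_N\to0$.

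Finally, $C_i=O(1+a_i)$ uniformly in $i$. Convergence of the mean initial age gives $a_N/N\to0$, and hence $\max_{i\le N}C_i/N\to0$. Now apply (9). ∎

## 5 Analysis of the Error Term

The statement of [1, Prop. 5.4] also displays the particular choice $\eta_N=\varepsilon_N$:
$$\bar U_i(p_i^*,p^*_{-i})\le\inf_{p_i}\bar U_i(p_i,p^*_{-i})+\varepsilon_N\qquad(i\le N). \tag{12}$$
Its proof argues for an error of $O(\varepsilon_N)$ and leaves out the deviator's own effect on the average. The following example shows that no constant multiple of $\varepsilon_N$ suffices.

**Proposition 5.1.** *There is a population satisfying (11), (A) and (B), with a common weight and a continuous limiting CDF of $(\alpha,a)$, that has the following property. For every even $N\ge4$, we have $\varepsilon_N=0$, yet each zone can gain at least $1/(24N^2)$. All prices involved lie in $[0,b]$.*

**Proof:** Take $T=b=1$ and $\rho=w=A_0=\frac12$. Let $\Theta$ be the curve given by $a\in[\frac12,\frac32]$ and $\alpha=(a+\frac12)^{-2}$, with $a$ uniform under $\mu$. Neither $a$ nor $\alpha$ has atoms, so their joint CDF is continuous. Equation (5) gives $d=a+\frac12$, and hence $k=1$.

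With $\phi=(1,\frac85)$, formulas (3) and (4) give
$$p^*(0)=\tfrac19\big(a+\tfrac12\big)\big(a+\tfrac{13}5\big)\le\tfrac{41}{45},\qquad x^*(1)=\tfrac89\big(a+\tfrac45\big),\qquad y(1)>1 .$$
Thus $0\le x^*(1)\le a+1$ and $\int x^\theta\,d\mu=\phi$.

Choose $a_{2j-1}=1-s_j$ and $a_{2j}=1+s_j$, where $(s_j)$ is equidistributed in $[0,\frac12]$. Then $\mu_N\to\mu$. Since $x^*$ is affine in $a$, we have $e=0$ for every even $N$.

Let one zone raise its initial price by $d/(6N)\le\frac1{12}$, which keeps the price below $1$. Then $h(1)=-1/(6N)$, and by (10) its cost changes by
$$\frac{1+\omega^2/2}{36N^2}-\frac{y(1)}{12N^2}\le-\frac1{24N^2}.\qquad∎$$

So the order $N^{-2}$ in (9) cannot be improved. On the other hand, a population rarely matches its forecast this closely, and (12) holds eventually for typical samples.

**Proposition 5.2.** *Assume (11) and (A). Suppose that the types are independent draws from $\mu$ and that the initial age has a bounded density. Then, almost surely, (12) holds for all sufficiently large $N$.*

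**Proof:** By (A), all $C_i$ are bounded by a deterministic constant $C$. The bound (9) implies (12) whenever $4C^2/N^2\le\varepsilon_N\le\frac14$, because then $2\varepsilon_N^2+2C^2/N^2\le\varepsilon_N$. The upper inequality holds eventually by Proposition 4.1.

For the lower one we use Gnedenko's local limit theorem [10, Ch. VII]. It states that, for i.i.d. variables with finite variance and a bounded density, the densities of the standardized sums converge uniformly to the standard normal density. Hence the density of $a_1+\dots+a_N$ is uniformly $O(N^{-1/2})$. Since $\varepsilon_N\ge|e(0)|$,
$$\Pr\Big(\varepsilon_N<\frac{4C^2}{N^2}\Big)\le\Pr\Big(\Big|\sum_{i\le N}a_i-N\phi(0)\Big|<\frac{4C^2}{N}\Big)=O(N^{-3/2}).$$
These probabilities are summable, so the Borel–Cantelli lemma completes the proof. ∎

## 6 Conclusion

We have proved the asymptotic Nash property of Wang and Duan's pricing in the linearized AoI game by expanding the true cost once. The pricing formula cancels the leading linear term, and a completed square bounds the gain from any deviation by $(\varepsilon_N+C_i/N)^2$. In the large population setting, this bound tends to zero uniformly over the zones under either (A) or (B). Its $N^{-2}$ part measures a zone's influence on the average age and cannot in general be omitted.
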